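# Upper Confidence Bounds for Additive Gaussian Processes: Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization of a sum of $M$ low-dimensional Gaussian processes when only the sum is observed. The standard algorithm, Add-GP-UCB, adds up one confidence bound per component, which makes its acquisition function easy to maximize. Its published regret analysis contains an acknowledged error, and the bound has remained unproved. We show that the bound is false and that no exploration coefficient restores it. For squared exponential and Matérn kernels, $M\ge3$, and any sufficiently large uniformly random initial design, every bonus that is monotone in the components' posterior variances incurs linear regret with positive probability. With many components and a slightly skewed initial design, Add-GP-UCB incurs regret $\Omega(MT)$ with probability tending to one. We then introduce a deterministic algorithm, Adv-GP-UCB, which uses only low-dimensional maximizations and attains the originally claimed bound with high probability. The guarantee extends to overlapping groups of bounded treewidth.

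**Keywords:** Gaussian Process Bandits, Additive Models, Upper Confidence Bounds

## 1 Introduction

In Gaussian process (GP) bandits, a learner queries an unknown function on $[0,1]^D$ and observes noisy values. GP-UCB (Srinivas et al., 2010) queries the maximizer of $\mu+\sqrt\beta\,\sigma$, where $\mu$ and $\sigma$ are the posterior mean and standard deviation. Its regret after $T$ rounds is $O(\sqrt{D\gamma_TT\log T})$, where $\gamma_T$ is the maximum information gain. If the function is a sum of $M$ components, each depending on at most $d$ coordinates, then $\gamma_T$ is small. The maximization, however, is still $D$-dimensional.

Add-GP-UCB (Kandasamy et al., 2015) replaces $\sigma$ by the sum $\sum_j\sigma_j$ of the components' standard deviations, so that each group of coordinates is optimized separately. Theorem 5 of that paper asserts that the regret bound survives. The authors later added a note reporting an error in the analysis. Rolland et al. (2018) extended the algorithm to overlapping groups, with a random initial design, and posed its regret bound as an open problem (their Appendix B.1).

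The usual argument bounds the regret of a round by a multiple of $\sum_j\sigma_j$, but $\gamma_T$ only controls $\sigma$. One therefore has to compare a covariance operator with its block diagonal part. Das and Sinha (2024) carried out such a comparison for linear bandits with hybrid payoff, assuming that products of features from different blocks have conditional mean zero. We use their idea to resolve the additive problem.

### 1.1 Our Contributions

1. First, we answer the open question in the negative. With a sufficiently large uniformly random initial design, Add-GP-UCB has $R_T\ge T$ for all $T$ with a positive probability that does not depend on the exploration schedule (Theorem 3). The same holds for every bonus that is monotone in $\sigma_1,\dots,\sigma_M$.
2. Next, we show that failure can be typical. In a setting with many groups, with probability tending to one, 99% of the coordinates never move and $R_T=\Omega(MT)$ (Theorem 4).
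3. Finally, we develop Adv-GP-UCB. For fixed $d$ it runs in polynomial time, and with probability $1-\delta$ its regret is $O\big(\sqrt{M(d\log T+\log(M/\delta))\,\gamma_TT}\big)$ (Corollary 8). For disjoint groups this is the bound claimed for Add-GP-UCB. It also holds for overlapping groups.

### 1.2 Additional Remarks on Contributions

**Role of the block diagonal comparison:** Das and Sinha assume that the cross terms have mean zero. Our lower bounds come from queries that are so strongly coupled across groups that no such comparison holds. Adv-GP-UCB enforces the mean zero property. It restricts the query to a set indexed by signs, on which the cross terms cancel on average. It then picks the signs so that the cross terms have a nonnegative sum.

**Scope of the lower bounds:** The probability and the minimum design size in Theorem 3 are not explicit, and the probability may be very small. Theorem 4 has probability near one, but needs an asymmetric design. Neither theorem says that Add-GP-UCB fails under every initialization. Our results are theoretical, and we report no experiments.

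### 1.3 Related Work

Hoang et al. (2018) analyze a bonus of the form $\sum_j\sigma_j$ under an additional assumption on the posterior variances. Bardou et al. (2024) propose a smaller bonus and derive its guarantee from that analysis. Both bonuses are monotone in the $\sigma_j$, so Theorem 3 applies to them.

The closest positive results concern Thompson sampling. A posterior sample is additive and hence easy to maximize, and the analysis of Russo and Van Roy (2014) gives the GP-UCB rate in expectation; see also Takeno and Iwazaki (2026). Mutný and Krause (2018) give an efficient version for functions of bounded kernel norm. Cai and Pu (2022) determine the minimax regret for sums of univariate Hölder functions. Iwazaki (2025) sharpens the Bayesian analysis of GP-UCB itself, which still requires $D$-dimensional maximization. To our knowledge, Adv-GP-UCB is the first deterministic rule that needs only low-dimensional maximization and attains the GP-UCB rate with logarithmic dependence on $1/\delta$.

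Several of our ingredients are borrowed. Identity (2) below is a performance difference lemma (Kakade and Langford, 2002). Lemma 6 adapts the balancing of tree decompositions (Bodlaender and Hagerup, 1998). Randomizing in order to isolate differences between actions is used in semiparametric and factored bandits (Krishnamurthy et al., 2018; Zimmert and Seldin, 2018). Our lower bounds exhibit incomplete learning, a phenomenon known for greedy rules (Lai and Robbins, 1982).

## 2 Problem Formulation

**Notations:** We write $[N]=\{1,\dots,N\}$, and $x_G$ for the restriction of a vector $x$ to the coordinates in $G$. For self-adjoint operators, $\preccurlyeq$ is the positive semi-definite order.

**Additive GP bandits:** Groups $G_1,\dots,G_M$ of size at most $d$ cover $[D]$. With $x^j=x_{G_j}$, the objective on $\mathcal X=[0,1]^D$ is
$$f(x)=\sum_{j=1}^Mf_j(x^j),$$
where the $f_j$ are independent centered GPs with continuous paths and known kernels. Every observation carries independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$.

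The learner first receives observations $\bar y_1,\dots,\bar y_n$ at an *initial design* $\bar x_1,\dots,\bar x_n$, drawn independently of $f$ and the noise. In round $t\ge1$ it selects $x_t$ and observes $f(x_t)+\xi_t$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$
We write $\mu_t,\sigma_t$ for the posterior mean and standard deviation of $f$ after round $t$, and $\mu_{t,j},\sigma_{t,j}$ for those of $f_j$. The quantity $\gamma_T$ is the maximum of $\frac12\log\det(\mathbf I+\eta^{-2}\mathbf K)$ over the prior covariance matrices $\mathbf K$ of $f$ at $T$ points.

**Marginal rules:** A *marginal rule* selects
$$x_t\in\arg\max_x\ \mu_{t-1}(x)+\Psi_t\big(\sigma_{t-1,1}(x^1),\dots,\sigma_{t-1,M}(x^M)\big),\tag{1}$$
where the real function $\Psi_t$ is nondecreasing in each argument and may depend on the history. Add-GP-UCB is the case $\Psi_t(s)=\sqrt{\beta_t}\sum_js_j$.

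**Assumptions:** The lower bounds use the first assumption below, and the upper bound uses the second.

**Assumption 1 (Identical groups).** The groups are disjoint and have size $d$. All components have the same kernel $\kappa$, with $\kappa(z,z)=1$. It is an isotropic squared exponential (SE) kernel or a Matérn kernel with $\nu>1$, of any length scale.

**Assumption 2 (Junction tree).** We are given a tree on $[M]$ in which, for each coordinate, the groups containing that coordinate form a connected set.

Disjoint groups satisfy Assumption 2. So does any additive model of treewidth less than $d$, once its components are merged into the bags of a tree decomposition.

## 3 Algorithms and Analysis

Section 3.1 gives the two lower bounds for Add-GP-UCB. Section 3.2 describes Adv-GP-UCB and its guarantee. The proofs are in Appendices A and B.

### 3.1 Add-GP-UCB

**Theorem 3 (Regret of marginal rules).** *Let Assumption 1 hold with $M\ge3$. There is an $n_0$ such that for every $n\ge n_0$ there is a $p>0$ with the following property. If the initial design consists of $n$ independent uniform points, then every marginal rule, with any tie-breaking, satisfies*
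$$\mathbb P\big[R_T\ge T\text{ for all }T\ge1\big]\ge p.$$
*The same is true when $\mathcal X$ is replaced by a sufficiently fine product grid containing the corners.*

Since $p$ does not depend on $\beta_t$, no schedule gives sublinear regret in expectation, or with probability greater than $1-p$. The proof finds designs after which every $\sigma_j$ peaks at a corner. Querying that corner reveals the sum of the components there, but not how the sum is divided among them, and the peaks persist.

**Theorem 4 (Regret of Add-GP-UCB with many groups).** *Fix $a\in(0,1)$. Let Assumption 1 hold with $d=1$ and an SE kernel of fixed length scale $\ell\le\ell_0(a)$. Draw the initial design uniformly from $[0,a]^M$, and suppose that $\beta_t\ge\beta_{\min}$ for all $t$. Let $M\to\infty$ with*
$$\eta^2=O(M),\qquad n\to\infty,\qquad n/M\to0,\qquad n\beta_{\min}/M\to\infty.$$
*Then, with probability tending to one, at least $0.99M$ coordinates equal $1$ in all rounds, and $R_T\ge cMT$ for all $T$. Here $c>0$ depends only on $\ell$.*

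For example, the theorem applies with $a=0.99$, $\beta_t\ge\log M$ and $n=\lceil M/\sqrt{\log M}\rceil$.

**Remark 5.** Without an initial design there is an elementary obstruction. If identical groups break ties in the same way, their posteriors coincide forever, so every query has the form $(z,\dots,z)$. For $M=2$, $d=1$ and $\kappa(z,z')=zz'$, ties almost surely do not occur under a fixed positive schedule, and the regret is linear with probability at least $1/2$. Theorems 3 and 4 show that breaking this symmetry by random initialization does not repair the algorithm.

### 3.2 Adv-GP-UCB

The algorithm takes as input a *plan*, which consists of the following.

- A rooted forest in which each node $v$ owns coordinates $O_v$ and components $I_v$. Every coordinate and every component has exactly one owner. Each coordinate used by a component in $I_v$ is owned by $v$ or by an ancestor of $v$.
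- A partition of the nodes into layers $L_1,L_2,\dots$, with every node in a later layer than its parent.

Let $S_v$ be the set of coordinates that are used by components in the subtree of $v$ and owned by strict ancestors of $v$. Put $B_v=S_v\cup O_v$. Then $S_c\subseteq B_v$ for each child $c$ of $v$, and $G_j\subseteq B_v$ for each $j\in I_v$. The *width* of the plan is $\max_v|B_v|$, and we set $\Lambda=\sum_k\sqrt{|L_k|}$.

For disjoint groups, we take one isolated node per group and a single layer. This plan has width at most $d$ and $\Lambda=\sqrt M$.

**Lemma 6.** *Under Assumption 2, one can construct in polynomial time a plan with at most $M$ nodes, width at most $4d$, and $\Lambda\le5\sqrt M$.*

In round $t$, each coordinate ranges over a finite grid $Q_t\subset[0,1]$, with $|Q_t|$ nondecreasing in $t$. Means and covariances below refer to the current posterior. Working from the leaves upward, we define, for assignments $y$ to $B_v$ and $s$ to $S_v$,
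$$F_v(y)=\sum_{j\in I_v}f_j(y_{G_j})+\sum_{c\text{ child of }v}F_c\big(y_{S_c},\pi_c(y_{S_c})\big),\qquad\pi_v(s)\in\arg\max_{o}\mathbb E\,F_v(s,o),$$
where $o$ ranges over assignments to $O_v$. The *advantage* of $y$ over the greedy choice is
$$A_v(y)=F_v(y)-F_v\big(y_{S_v},\pi_v(y_{S_v})\big).$$
It is a linear functional of the components, with mean $a_v(y)\le0$ and standard deviation $s_v(y)$. For a full grid point $x$, we abbreviate $A_v(x_{B_v})$ to $A_v(x)$, and similarly for $a_v$ and $s_v$. The sum over all nodes telescopes:
$$f(x)=f_0+\sum_vA_v(x),\qquad f_0=\sum_{r\text{ root}}F_r(\pi_r).\tag{2}$$
For disjoint groups, $A_j(z)$ is just $f_j(z)-f_j(\hat z)$, where $\hat z$ maximizes $\mu_{t-1,j}$ on the grid.

**Algorithm 1: Adv-GP-UCB (round $t$)**

1. Compute the tables $\pi_v$, $a_v$ and $s_v$.
2. Find $b\in\arg\max_{x\in Q_t^D}\sum_v\big(a_v(x)+\sqrt{\beta_t}\,s_v(x)\big)$.
3. Choose the layer $L_k$ that maximizes $\sum_{v\in L_k}s_v(b)^2$.
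4. Set $U=L_1\cup\dots\cup L_{k-1}$ and $Y=f_0+\sum_{v\in U}A_v(b)+\frac12\sum_{v\in L_k}A_v(b)$.
5. For each $v\in L_k$ in turn: if $\operatorname{Cov}(Y,A_v(b))\ge0$, add $v$ to $U$ and set $Y\leftarrow Y+\frac12A_v(b)$. Otherwise set $Y\leftarrow Y-\frac12A_v(b)$.
6. From the roots downward, set $x_{O_v}=b_{O_v}$ if $v\in U$, and $x_{O_v}=\pi_v(x_{S_v})$ if not.
7. Query $x_t=x$ and update the posterior.

*Step 2* finds an optimistic point by dynamic programming on the forest. *Steps 3–5* decide which nodes follow that point and which act greedily. Here $Y$ is a formal linear functional, and only its covariances are computed. *Step 6* assembles the query. The tables have $N_t=\sum_v|Q_t|^{|B_v|}$ entries, and each advantage is a signed sum of at most $2M$ component values. A round therefore takes time $N_t\cdot\mathrm{poly}(D,M,n,t)$.

Let $\bar\kappa$ be the largest prior variance of $f(x)$, and let $C_\eta=2\bar\kappa/\log(1+\bar\kappa/\eta^2)$. The same factor appears in the bound for GP-UCB.

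**Theorem 7 (Regret of Adv-GP-UCB).** *Let $\beta_t=2\log(\pi^2t^2N_t/(6\delta))$. For any plan and any initial design, with probability at least $1-\delta$, for all $T$,*
$$R_T\le4\Lambda\sqrt{C_\eta\beta_T\gamma_TT}+\sum_{t=1}^T\Big(\max_{\mathcal X}f-\max_{Q_t^D}f\Big).$$

**Corollary 8.** *Under Assumption 2, use the plan of Lemma 6 and $Q_t=\{0,1/t,\dots,1\}$. With probability at least $1-\delta$, for all $T\ge2$,*
$$R_T\le20\sqrt{C_\eta M\beta_T\gamma_TT}+\tfrac12\mathrm{Lip}(f)(1+\log T),\qquad\beta_T=O\big(d\log T+\log(M/\delta)\big),$$
*where $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$ in the sup norm.*

**Remark 9.** For disjoint groups with $D=Md$ and fixed $\delta$, the leading term is $O(\sqrt{D\gamma_TT\log T})$, ignoring $\log D$ factors as Kandasamy et al. do. On a finite product domain, as in Rolland et al., we take the grid to be the domain and the second term vanishes.

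## 4 Conclusion and Future Work

Confidence bounds on the individual components do not suffice for additive GP bandits, however they are scaled or monotonically combined. Confidence bounds on advantages do suffice, provided that the query is chosen so that the cross terms between blocks cannot cancel its variance.

It remains open whether Theorem 3 holds for two groups, or for a small fixed number of random initial points. It would also be useful to lower the width $4d$ in Lemma 6 to $d$ without increasing the regret.

## Appendix A: Regret Analysis of Add-GP-UCB

**Notations.** Let $H_0$ be the reproducing kernel Hilbert space of $\kappa$ on $[0,1]^d$, and let $\phi(z)=\kappa(\cdot,z)$. Put $H=H_0^M$. The vector $\Phi_j(z)\in H$ has $\phi(z)$ in block $j$ and zeros elsewhere, and $\Phi(x)=\sum_j\Phi_j(x^j)$. For $h\in H$ we write $h(x)=\langle h,\Phi(x)\rangle=\sum_jh_j(x^j)$.

Given observations $(x,y)$, let $\mathbf V=\eta^{-2}\sum\Phi(x)\otimes\Phi(x)$ and $\mathbf\Sigma=(\mathbf I+\mathbf V)^{-1}$. The posterior satisfies
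$$\mu=\eta^{-2}\,\mathbf\Sigma\sum y\,\Phi(x),\qquad\sigma_j(z)^2=\langle\Phi_j(z),\mathbf\Sigma\,\Phi_j(z)\rangle.\tag{3}$$

A function $q$ has a *sharp peak* at $e$ if $q(z)\le q(e)-c|z-e|$ for some $c>0$ and all $z$. This property survives perturbations that are small in $C^1$. By Lemma 17, small norm in $H_0$ implies small norm in $C^1$.

### A.1 Proof of Theorem 3

We use two lemmas, which are proved in Appendix A.2.

**Lemma 10.** *There are a corner $e$ of $[0,1]^d$, a closed set $Z\subset\mathcal X$ containing $x^\circ=(e,\dots,e)$, and $g\in H$ with the following properties. Let $\mathbf P$ be the orthogonal projection onto $N=\{h\in H:h(x)=0\text{ for all }x\in Z\}$. Then $\mathbf Pg=0$, and for every $j$ both $g_j$ and $z\mapsto\langle\Phi_j(z),\mathbf P\Phi_j(z)\rangle$ have a sharp peak at $e$.*

**Lemma 11.** *There is a sequence in $Z$ such that the operators $\mathbf\Sigma^{(k)}$ built from its first $k$ points converge to $\mathbf P$, uniformly on compact subsets of $H$.*

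*Proof of Theorem 3.* Let $\mathcal K$ be the compact set consisting of $g$ and all the $\Phi_j(z)$. For self-adjoint $\mathbf A$, the partial derivatives of $\langle\Phi_j,\mathbf A\Phi_j\rangle$ are $2\langle\partial_i\Phi_j,\mathbf A\Phi_j\rangle$. By Lemma 10, we can therefore fix $\varepsilon>0$ such that the conditions
$$\sup_{h\in\mathcal K}\|(\mathbf\Sigma-\mathbf P)h\|\le\varepsilon,\qquad\|\mu-g\|\le2\varepsilon\tag{4}$$
force every $\sigma_j^2$ and every $\mu_j$ to have a sharp peak at $e$. Under (4), the point $x^\circ$ is the unique maximizer in (1). It suffices to show that, with positive probability, $x^\circ$ is suboptimal and (4) holds after any number $t\ge0$ of queries at $x^\circ$.

*The covariance.* By Lemma 11, choose $n_0$ so that $\langle h,(\mathbf\Sigma^{(n_0)}-\mathbf P)h\rangle\le\varepsilon^2/4$ on $\mathcal K$. For $n\ge n_0$, the *ideal design* consists of the first $n_0$ points of the sequence and $n-n_0$ copies of $x^\circ$.

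After the ideal design and $t$ further copies of $x^\circ$, the operator $\mathbf V$ vanishes on $N$. Hence $\mathbf P\preccurlyeq\mathbf\Sigma\preccurlyeq\mathbf\Sigma^{(n_0)}\preccurlyeq\mathbf I$, and for $h\in\mathcal K$,
$$\|(\mathbf\Sigma-\mathbf P)h\|^2\le\langle h,(\mathbf\Sigma-\mathbf P)h\rangle\le\varepsilon^2/4.$$
The resolvent identity gives $\|(\mathbf I+\mathbf V)^{-1}-(\mathbf I+\mathbf V')^{-1}\|\le\|\mathbf V-\mathbf V'\|$ for $\mathbf V,\mathbf V'\succcurlyeq0$. When only the initial design is perturbed, the right side does not depend on $t$. So the ideal design has a neighborhood $\mathcal U$ in $\mathcal X^n$ on which the first condition of (4) holds for all $t$.

*The mean.* Fix a design in $\mathcal U$, and let $\mathbf\Sigma_t$ be the covariance after $t$ queries at $x^\circ$. Put $r_s=\bar y_s-g(\bar x_s)$, and let $\hat r_t$ be the average of the $t$ later observations minus $g(x^\circ)$. By (3),
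$$\mu_t-g=-\mathbf\Sigma_tg+\eta^{-2}\mathbf\Sigma_t\sum_{s\le n}r_s\Phi(\bar x_s)+\hat r_t\,\frac t{\eta^2}\mathbf\Sigma_t\Phi(x^\circ),$$
where the last term is absent for $t=0$. The first term has norm at most $\varepsilon$, because $\mathbf Pg=0$. With $\Phi^\circ=\Phi(x^\circ)$, the Sherman–Morrison formula gives
$$\Big\|\frac t{\eta^2}\mathbf\Sigma_t\Phi^\circ\Big\|=\frac{\|\mathbf\Sigma_0\Phi^\circ\|}{\langle\Phi^\circ,\mathbf\Sigma_0\Phi^\circ\rangle+\eta^2/t}\le\langle\Phi^\circ,\mathbf\Sigma_0\Phi^\circ\rangle^{-1/2}\le\sqrt{\frac{1+nM/\eta^2}{M}}.$$
Thus there is a $\zeta>0$, independent of $t$ and of the design, such that the second condition of (4) holds whenever $|\hat r_t|$ and all the $|r_s|$ are at most $\zeta$.

*The event.* Let $x'$ be the corner opposite to $x^\circ$. Consider four events.

- (a) The initial design lies in $\mathcal U$.
- (b) $|f(x^\circ)-g(x^\circ)|\le\zeta/2$ and $f(x')\ge f(x^\circ)+1$.
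- (c) $|\xi_1+\dots+\xi_t|\le\zeta t/2$ for all $t\ge1$.
- (d) $|r_s|\le\zeta$ for all $s\le n$.

The first three are independent. Event (a) has positive probability, also on a grid that is fine enough for $\mathcal U$ to contain a grid design. So does (b), because $(f(x^\circ),f(x'))$ is a nondegenerate Gaussian vector.

For (c), the strong law gives a $K$ such that, with positive probability, $|\xi_1+\dots+\xi_t|\le K+\zeta t/4$ for all $t$. Require the first $\lceil4K/\zeta\rceil$ noises to have size at most $\zeta/4$, and the sequence that follows them to satisfy this bound. This has positive probability and implies (c).

Finally, (d) has positive conditional probability given the design, $f$ and $(\xi_t)$, since the initial noises are independent Gaussians.

The intersection of the four events has probability $p>0$ and does not depend on the rule. On it, induction on $t$ shows that (4) holds and $x_t=x^\circ$ in every round. By (b), each round has regret at least $1$. ∎

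### A.2 Supporting Lemmas for A.1

*Proof of Lemma 10.* Let $e_0=(0,\dots,0)$ and $e_1=(1,\dots,1)$. Let $\mathcal O$ be the set of $h\in H_0$ such that $h$ has a sharp peak at $e_1$ and $-h$ has one at $e_0$. This set is open. It is nonempty, because $\sum_iz_i$ can be approximated in $C^1$ by elements of $H_0$ (Lemma 17).

Let $m(h)$ be the value of the orthogonal projection of $h$ onto the constant functions in $H_0$. For the SE kernel, $m=0$. The linear functional
$$h\mapsto h(e_0)+h(e_1)-2m(h)$$
is not zero. This is clear for the SE kernel. For a Matérn kernel, it could vanish only if $\phi(e_0)+\phi(e_1)$ were a constant function, and this function has a nonzero gradient at $e_1$.

Choose $h\in\mathcal O$ at which the functional is nonzero. Then $\tilde h=h-m(h)$ has its extreme values at $e_0$ and $e_1$, and their moduli differ. Let $e$ be the corner with the larger modulus, and put $w=\tilde h/\tilde h(e)$. The function $w\in H_0$ is orthogonal to the constants in $H_0$ and has a sharp peak at $e$. Its range is an interval $I=[w_{\min},1]$ with $-1<w_{\min}<1$. Since $1-w^2\ge(1+w_{\min})(1-w)$, the function $w^2$ also has a sharp peak at $e$.

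Put $k=M-1\ge2$ and
$$u=(-kw,w,\dots,w),\qquad g=(w,\dots,w),\qquad Z=\{x:u(x)=0\}.$$
Then $x^\circ\in Z$. Let $\mathcal C\subset H$ be the space of tuples of constants with sum zero. We claim that $N=\operatorname{span}(u)\oplus\mathcal C$. The inclusion $\supseteq$ is clear.

Take $h\in N$. Any $x$ with $w(x^1)=\dots=w(x^M)$ lies in $Z$. Varying one group within a level set of $w$ shows that $h_j=p_j\circ w$ for some function $p_j$ on $I$. Each $p_j$ is continuous, because $w$ is a continuous surjection from a compact set. By the definition of $Z$,
$$p_1\Big(\frac1k\sum_{j\ge2}r_j\Big)+\sum_{j\ge2}p_j(r_j)=0\qquad\text{for all }r_2,\dots,r_M\in I.$$
The numbers $p_j(1)$ sum to zero, so we may subtract them and assume that $p_j(1)=0$.

Exchanging two of the $r_j$ shows that $p_2,\dots,p_M$ equal a common function $p$. Taking all $r_j$ equal gives $p_1=-kp$. Now take two of the $r_j$ equal to $r$ and $r'$, and the others equal to $(r+r')/2$. This gives $p(\frac{r+r'}2)=\frac{p(r)+p(r')}2$, so $p$ is affine. Hence $h$ differs from a multiple of $u$ by a tuple of constants. That tuple lies in $H$ and vanishes on $Z$, so it lies in $\mathcal C$. This proves the claim.

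The vector $u$ is orthogonal to $\mathcal C$, and $g$ is orthogonal to both. Therefore $\mathbf Pg=0$ and
$$\langle\Phi_j(z),\mathbf P\Phi_j(z)\rangle=u_j(z)^2/\|u\|^2+\text{const},$$
which has a sharp peak at $e$. ∎

*Proof of Lemma 11.* Take a sequence that visits each point of a countable dense subset of $Z$ infinitely often. The operators $\mathbf\Sigma^{(k)}$ decrease, so they converge strongly to a self-adjoint operator $\mathbf\Sigma^\infty$. This limit is the identity on $N$.

For any $h$ we have $\langle\mathbf\Sigma^{(k)}h,\mathbf V^{(k)}\mathbf\Sigma^{(k)}h\rangle\le\|h\|^2$. If $x$ has been visited $i$ times, this gives $(\mathbf\Sigma^{(k)}h)(x)^2\le\eta^2\|h\|^2/i$. Thus $\mathbf\Sigma^\infty h$ vanishes on the dense subset, and so lies in $N$. It follows that $\mathbf\Sigma^\infty=\mathbf P$. Strong convergence of uniformly bounded operators is uniform on compact sets. ∎

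### A.3 Proof of Theorem 4

Let $X$ be uniform on $[0,a]$, and define
$$\bar\phi=\mathbb E\phi(X),\qquad\mathbf\Gamma=\mathbb E\big[(\phi(X)-\bar\phi)\otimes(\phi(X)-\bar\phi)\big],\qquad\tau=\operatorname{tr}\mathbf\Gamma>0.$$
Put $q(z)=\langle\phi(z),\mathbf\Gamma\phi(z)\rangle=\operatorname{Var}\kappa(z,X)$, where $\kappa(z,z')=e^{-(z-z')^2/(2\ell^2)}$.

**Lemma 12.** *If $\ell$ is small enough, then $-q$ has a sharp peak at $1$.*

*Proof.* Assume $\ell<\min(a,1-a)$. For $z\ge a+\ell$, the function $\kappa(z,X)$ is strictly increasing in $X$, and $\partial_z\kappa(z,X)$ is strictly decreasing in $X$. Hence $q'(z)=2\operatorname{Cov}(\kappa,\partial_z\kappa)<0$.

For $z\le a+\ell$ we have $\mathbb P[|X-z|\le2\ell]\ge\ell/a$, so $q(z)\ge e^{-4}\ell/a-2\pi\ell^2/a^2$. For small $\ell$ this exceeds $e^{-(1-a)^2/\ell^2}\ge q(1)$. Thus $q$ has a unique minimum at $1$, and $q'(1)<0$. ∎

Write $\psi_{sj}=\phi(\bar x_s^j)-\bar\phi$, so that $\|\psi_{sj}\|\le2$, and let $E=\operatorname{span}(\bar\phi,\phi(1))$. Define $\mathbf W_j:\mathbb R^n\oplus E\to H_0$ by
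$$\mathbf W_j(c,v)=\tau^{-1/2}\sum_sc_s\psi_{sj}+v.$$

**Lemma 13.** *For every $\varepsilon\in(0,\frac12)$ there is an $\alpha\in(0,0.01]$ such that, with probability tending to one, every $J\subseteq[M]$ with $|J|\ge(1-\alpha)M$ satisfies*
$$(1-\varepsilon)M\,\mathbf I\preccurlyeq\sum_{j\in J}\mathbf W_j^*\mathbf W_j\preccurlyeq(1+\varepsilon)M\,\mathbf I.\tag{5}$$

*Proof.* For a unit vector $(c,v)$, the variables $\|\mathbf W_j(c,v)\|^2$ are independent with mean $1$. Changing $\bar x_s^j$ changes $\|\mathbf W_j(c,v)\|$ by at most $2|c_s|/\sqrt\tau$. By the bounded differences inequality, this norm is subgaussian with a constant depending only on $\tau$.

By Lemma 19, a fixed $J$ has $\|\sum_{j\in J}\mathbf W_j^*\mathbf W_j-|J|\mathbf I\|>\varepsilon M/2$ with probability at most $2\cdot9^{n+2}e^{-c_1M}$, where $c_1=c_1(\varepsilon,\tau)>0$. Choose $\alpha\le\min(\varepsilon/2,0.01)$ so that there are at most $e^{c_1M/2}$ admissible sets $J$. Since $n=o(M)$, a union bound finishes the proof. ∎

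Let $J_t$ be the set of groups whose coordinate equals $1$ in all of the rounds $1,\dots,t$, with $J_0=[M]$. Let $\mathbf R_{t,j}$ be the $j$-th diagonal block of $\mathbf I-\mathbf\Sigma_t$, so that $\sigma_{t,j}(z)^2=1-\langle\phi(z),\mathbf R_{t,j}\phi(z)\rangle$. Define
$$M'=M+\frac{\eta^2}{\tau},\qquad\theta=\frac n{\tau M'},\qquad\mathbf\Gamma_j=\frac1n\sum_s\psi_{sj}\otimes\psi_{sj},\qquad\bar\psi_j=\frac1n\sum_s\psi_{sj}.$$
Note that $\theta$ is of order $n/M$. Let $\mathbf P_E$ be the orthogonal projection onto $E$.

**Lemma 14.** *Suppose that (5) holds, $|J_t|\ge(1-\alpha)M$ and $j\in J_t$. Then*
$$\frac{\theta(\mathbf\Gamma_j-\bar\psi_j\otimes\bar\psi_j)}{1+\varepsilon}\preccurlyeq\mathbf R_{t,j}\preccurlyeq\frac{\theta\,\mathbf\Gamma_j+\mathbf P_E/M}{1-\varepsilon}.$$

*Proof.* Give weights $\lambda$ to the $n+t$ observed points, and let $h_i(\lambda)\in H_0$ be the weighted sum of their features in group $i$. The kernel form of the posterior covariance gives, for $h\in H_0$,
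$$\langle h,\mathbf R_{t,j}h\rangle=\sup_{\lambda\ne0}\frac{\langle h,h_j(\lambda)\rangle^2}{\sum_i\|h_i(\lambda)\|^2+\eta^2|\lambda|^2}.$$
For $i\in J_t$ we have $h_i(\lambda)=\mathbf W_i(c,v)$. Here $c$ is $\sqrt\tau$ times the weights of the initial points, and $v\in E$ does not depend on $i$. By (5), the denominator is at least $(1-\varepsilon)(M'|c|^2+M\|v\|^2)$. Cauchy–Schwarz gives the upper bound.

For the lower bound, use only weights that are supported on the initial points and sum to zero. Then $h_i(\lambda)=\mathbf W_i(c,0)$ for all $i\in[M]$, and the denominator is at most $(1+\varepsilon)M'|c|^2$. Maximizing over such $c$ gives the claim. ∎

*Proof of Theorem 4.* Fix a small $\varepsilon$ and work on the event (5), which depends only on the initial design. Let $\rho_j\le\infty$ be the last $t$ for which $j\in J_t$ and $|J_t|\ge(1-\alpha)M$. This is a stopping time if the history at time $t$ includes the choice of $x_{t+1}$. Call $j$ *good* if
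$$\|\mathbf\Gamma_j-\mathbf\Gamma\|\le\varepsilon,\qquad\|\bar\psi_j\|^2\le\varepsilon,\qquad\sup_{t\le\rho_j}\|\mu_{t,j}\|\le\varepsilon\theta\sqrt{\beta_{\min}}.$$

The first two conditions fail with probability $O(1/(\varepsilon^2n))$, by Chebyshev's inequality. For the third, $\mu_{t,j}$ is an $H_0$-valued martingale. With each observation, the conditional covariance of its increment equals the increment of $\mathbf R_{t,j}$. So, conditionally on the design, Lemma 14 gives
$$\mathbb E\|\mu_{t\wedge\rho_j,j}\|^2=\mathbb E\operatorname{tr}\mathbf R_{t\wedge\rho_j,j}=O(\theta)$$
uniformly in $t$. By Doob's inequality, the third condition fails with probability $O(1/(\varepsilon^2\theta\beta_{\min}))=o(1)$. Markov's inequality now shows that, with probability tending to one, at least $(1-\alpha)M$ groups are good.

On this event we prove by induction that $J_t$ contains all good groups. If it does, then $t\le\rho_j$ for each good $j$. Lemma 14 gives $\|\mathbf R_{t,j}/\theta-\mathbf\Gamma\|=O(\varepsilon)+O(1/n)$. Expanding the square root in $\sigma_{t,j}$, we obtain
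$$\frac{2}{\theta\sqrt{\beta_{t+1}}}\Big(\mu_{t,j}+\sqrt{\beta_{t+1}}\,(\sigma_{t,j}-1)\Big)=-q+O(\varepsilon)+O(1/n)+O(\theta)$$
in $C^1$, with constants independent of $t$, $j$ and $\varepsilon$. By Lemma 12, for small $\varepsilon$ and large $M$ the left side has its unique maximum at $1$. Hence $j\in J_{t+1}$.

Every round therefore has regret at least $\sum_{j\text{ good}}(\max f_j-f_j(1))$. The variables $f_j(0)-f_j(1)$ are independent, identically distributed, nondegenerate centered Gaussians. So for some $c_2=c_2(\ell)>0$, with probability tending to one, at least $M/4$ of them exceed $c_2$. The regret per round is then at least $0.24\,c_2M$. ∎

## Appendix B: Regret Analysis of Adv-GP-UCB

### B.1 Proof of Theorem 7

Fix a round $t$, and abbreviate $A_v(b)$, $a_v(b)$ and $s_v(b)$ to $A_v$, $a_v$ and $s_v$. The final set $U$ contains the ancestors of each of its nodes. Hence $x_t$ agrees with $b$ on $B_v$ for $v\in U$, while $A_v(x_t)=0$ for $v\notin U$. By (2),
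$$f(x_t)=f_0+\sum_{v\in U}A_v,\tag{6}$$
which is the final value of $Y$. The next lemma is the block diagonal comparison.

**Lemma 15.** $\sum_vs_v\le2\Lambda\,\sigma_{t-1}(x_t)$.

*Proof.* In Step 5, processing $v$ increases $\operatorname{Var}Y$ by $|\operatorname{Cov}(Y,A_v)|+s_v^2/4$. Therefore $\sigma_{t-1}(x_t)^2\ge\frac14\sum_{v\in L_k}s_v^2$. By Cauchy–Schwarz in each layer and the choice of $k$,
$$\sum_vs_v\le\sum_i\sqrt{|L_i|}\Big(\sum_{v\in L_i}s_v^2\Big)^{1/2}\le\Lambda\Big(\sum_{v\in L_k}s_v^2\Big)^{1/2}\le2\Lambda\,\sigma_{t-1}(x_t).\qquad∎$$

**Lemma 16.** *With probability at least $1-\delta$, in every round, $\max_{Q_t^D}f-f(x_t)\le2\sqrt{\beta_t}\sum_vs_v$.*

*Proof.* Given the history, each $A_v(y)$ is a fixed linear functional and is Gaussian. So $|A_v(y)-a_v(y)|>\sqrt{\beta_t}\,s_v(y)$ has probability at most $e^{-\beta_t/2}$. By a union bound over the $N_t$ entries and all rounds, with probability at least $1-\delta$ this never happens.

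On that event, (2) and Step 2 give, for every grid point $x$,
$$f(x)-f_0\le\sum_v\big(a_v(x)+\sqrt{\beta_t}\,s_v(x)\big)\le\sum_v\big(a_v+\sqrt{\beta_t}\,s_v\big).$$
Since every $a_v\le0$, equation (6) gives
$$f(x_t)-f_0\ge\sum_{v\in U}\big(a_v-\sqrt{\beta_t}\,s_v\big)\ge\sum_v\big(a_v-\sqrt{\beta_t}\,s_v\big).$$
Subtracting proves the lemma. ∎

*Proof of Theorem 7 and Corollary 8.* By Lemmas 15 and 16, round $t$ loses at most $4\Lambda\sqrt{\beta_t}\,\sigma_{t-1}(x_t)$ against the best grid point. Cauchy–Schwarz and Lemma 18 give the theorem. For the corollary, $\Lambda\le5\sqrt M$ and $N_t\le M(t+1)^{4d}$. Moreover, every point of $\mathcal X$ is within $1/(2t)$ of $Q_t^D$ in the sup norm. ∎

### B.2 Proof of Lemma 6

A *piece* is a connected set $P$ of vertices of the junction tree with at most two edges leaving it. The root of the plan is the whole tree.

Given a piece $P$, let $c$ be a centroid, that is, a vertex whose removal leaves parts of size at most $|P|/2$. If two edges leave $P$, from vertices $p$ and $p'$, let $c'$ be the median of $p,p',c$ in the tree. Otherwise let $c'=c$. Set $I_P=\{c,c'\}$, and let $O_P$ be the coordinates of $G_c\cup G_{c'}$ not owned by an ancestor. The children of $P$ are the connected parts of $P\setminus\{c,c'\}$.

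*The children are pieces.* This is clear if at most one edge leaves $P$. Otherwise, each part of $P\setminus\{c'\}$ contains at most one of $p,p',c$. A child containing $p$ or $p'$ thus has one old leaving edge and one edge to $c'$. Any other child has leaving edges only to $c$ and $c'$, at most one to each.

*Ownership and width.* The groups containing a given coordinate form a connected set. This set stays inside one piece until one of its vertices is removed. That piece is the unique owner of the coordinate, and all the other vertices of the set are removed there or in descendants.

If a coordinate lies in $S_P$, its connected set meets both $P$ and the complement of $P$. It therefore contains a leaving edge. Hence $|S_P|\le2d$ and $|B_P|\le4d$. Each node removes at least one vertex, so there are at most $M$ nodes.

*Layers.* Let $L_k$ consist of the nodes with $M2^{-k}<|P|\le M2^{1-k}$. A child has at most half the size of its parent, so it lies in a later layer. The pieces in one layer are therefore disjoint, which gives $|L_k|\le2^k$. A nonempty layer has $2^k\le2M$. Thus
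$$\Lambda\le\frac{\sqrt{2M}}{1-2^{-1/2}}\le5\sqrt M.\qquad∎$$

## Appendix C: Some Useful Results

**Lemma 17** (Steinwart and Christmann, 2008, Sections 4.3–4.4; Kanagawa et al., 2018, Section 2). *Under Assumption 1, the map $\phi:[0,1]^d\to H_0$ is continuously differentiable. For a Matérn kernel, $H_0$ is a Sobolev space and contains all polynomials. For the SE kernel, $H_0$ contains $p(z)e^{-|z|^2/(2\ell^2)}$ for every polynomial $p$, and contains no nonzero constant.*

**Lemma 18** (Srinivas et al., 2010, Lemmas 5.3–5.4, rescaled). *Every query sequence satisfies $\sum_{t\le T}\sigma_{t-1}(x_t)^2\le C_\eta\gamma_T$.* An initial design only decreases the left side.

**Lemma 19** (Bernstein's inequality on a $1/4$-net; Vershynin, 2018, Sections 2.8 and 4.4). *Let $\mathbf W_1,\dots,\mathbf W_m$, with $m\le M$, be independent random linear maps from a $k$-dimensional Euclidean space to a Hilbert space. Suppose that for every unit vector $p$, the variable $\|\mathbf W_jp\|$ has second moment $1$ and subgaussian norm at most $K$. Then for each $\varepsilon>0$ there is a $c_1=c_1(\varepsilon,K)>0$ such that*
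$$\mathbb P\Big[\Big\|\sum_j\mathbf W_j^*\mathbf W_j-m\mathbf I\Big\|>\varepsilon M/2\Big]\le2\cdot9^ke^{-c_1M}.$$
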